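# When Does Reconstruction Determine the Topology of a Chart Auto-Encoder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chart auto-encoder is trained to reconstruct data, and its latent manifold is then expected to have the topology of the data manifold. We determine how accurate the reconstruction must be. An error below the reach $\tau$ determines the homotopy type, but no fixed fraction of $\tau$ determines the homeomorphism type. The correct scale is $\tau/\Delta$, where $\Delta$ is the smaller of the ambient dimension and the metric entropy of the data at the scale of the reach. For every orientable data manifold, an error of at most $c\tau/\Delta$ forces the two manifolds to be homeomorphic after multiplication by a torus. In dimension at least five, the torus can be cancelled for simply connected manifolds and many others. Conversely, there are data manifolds with infinitely many pairwise non-homeomorphic latent manifolds at error $C\tau/\Delta$. Both constants are absolute. In particular, the constant in Ferry's $\epsilon$-map theorem must depend on the dimension, even in constant curvature with fixed injectivity radius.

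## 1 Introduction

A flat latent space of the intrinsic dimension cannot represent a closed manifold with small uniform error. Schonsheck, Chen and Lai [1] therefore introduced the Chart Auto-Encoder (CAE), whose latent space is glued from overlapping charts. Training does not prescribe the topology of this space. The justification for the model is that accurate reconstruction should force the right one.

Theorem 1 of [1] expresses this principle. It asserts that the latent space is homeomorphic to the data manifold whenever the uniform error is below the reach. The assertion fails as stated, since identifying two nearby points of a circle costs arbitrarily little error. That example leaves the real question open, because the quotient is not a manifold. If the charts do form a manifold of the correct dimension, what accuracy guarantees that it is the data manifold?

For example, consider unit signals $z\in\mathbb C^n$ observed through their third moments $z^{\otimes3}$. They form a manifold of dimension $d=2n-1$, whose reach $\tau$ does not depend on $n$. For large even $n$, we show that it has exactly one latent manifold, up to homeomorphism, at error $c\tau/d$. At error $C\tau/d$ it has infinitely many. All of them have the same homotopy type, and all can have zero training error. The first statement is a case of a general rigidity theorem, and the second shows that this theorem is sharp.

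### 1.1 Related Work

Approximation and generalization bounds for CAEs appear in [1, 2]. Kvalheim and Sontag [3] showed that a closed $d$-manifold cannot be reconstructed through $\mathbb R^d$ with uniform error below its reach. Paluzo-Hidalgo and Ike [4] recover orientability from an approximate atlas under additional bounds on derivatives. We impose no such bounds.

An accurate encoder has small fibres, so it is an $\epsilon$-map in the sense of classical topology. Our Theorem 1 uses the domination argument of Eilenberg [5] and Berstein–Ganea [6]. Ferry [7], using work with Chapman [8], proved that sufficiently small $\epsilon$-maps between closed manifolds of the same dimension $d\ge5$ are homotopic to homeomorphisms. The threshold there is unspecified and depends on the manifold. The stability constants of controlled surgery [9] likewise depend on the control space.

Dranishnikov, Ferry and Weinberger [10] found non-homeomorphic manifolds that are arbitrarily close in metrics degenerating to an infinite-dimensional limit. Yu [11] showed that spheres of growing dimension defeat an analytic analogue of rigidity. To our knowledge, neither the sharp dependence on dimension nor its necessity under a reach bound was known.

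Our rigidity proof builds on Novikov's torus trick [12], whose controlled form appears in [13], and on Gromov's torical bands [14]. Gromov's bands in the unit ball of $\mathbb R^N$ have width of order $N^{-3/2}$. We reach order $N^{-1}$ by building them in a cube and applying Kashin's theorem [15].

Our examples draw on Mahé's idea of separating real components by signatures [16], the Bernstein–Gelfand–Gelfand (BGG) correspondence [17], the invertibility of convex bodies under convolution [18], Ranicki's instant surgery obstruction [19], and Wall's realization of forms [20].

## 2 Background on Reach and Latent Manifolds

Throughout, $\mathcal M\subset\mathbb R^m$ is a closed connected smooth manifold of dimension $d\ge1$. Its *reach* $\tau$ is the largest number such that every point $y$ at distance less than $\tau$ from $\mathcal M$ has a unique nearest point $\Pi(y)\in\mathcal M$. The map $\Pi$ is continuous [21].

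Following [1], an *auto-encoder* $(\mathcal Z;E,D)$ consists of a continuous surjection $E:\mathcal M\to\mathcal Z$ and a continuous map $D:\mathcal Z\to\mathbb R^m$. It is *$\epsilon$-faithful* if
$$\sup_{x\in\mathcal M}\|x-DE(x)\|\le\epsilon .$$
We call $\mathcal Z$ a *latent manifold* if it is a closed piecewise linear (PL) $d$-manifold. This covers atlases with smooth transition functions and atlases with ReLU transition functions.

Let $\mathcal N$ be the least number of balls of radius $\tau/20$, centred on $\mathcal M$, that cover $\mathcal M$. We define
$$\Delta=\min\{m,\ \log\mathcal N\}.$$
The volume estimate of Niyogi, Smale and Weinberger [22, Lemma 5.3] gives $\mathcal N\le41^d\,\mathrm{vol}(\mathcal M)/\mathrm{vol}(B^d_\tau)$. Thus $\Delta=O(d)$, whatever the ambient dimension, when this volume ratio is at most exponential in $d$.

The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

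## 3 Topology from Reconstruction

This section states the results. The proofs are in Appendix A. We begin with what the reach alone guarantees.

**Theorem 1.** *Let $(\mathcal Z;E,D)$ be $\epsilon$-faithful, where $\mathcal Z$ is a latent manifold and $\epsilon<\tau$. Then $E$ is a homotopy equivalence with inverse $g=\Pi\circ D$.*

The threshold is exact: for a round sphere, the decoder that always outputs the centre has error $\tau$.

### 3.1 Main Theoretical Results

We write $T^k$ for the $k$-torus and $\mathrm{Wh}$ for the Whitehead group.

**Theorem 2 (Rigidity).** *There is an absolute constant $c>0$ with the following property. Let $\mathcal M$ be orientable, and let $(\mathcal Z;E,D)$ be $\epsilon$-faithful, where $\mathcal Z$ is a latent manifold and*
$$\epsilon\le c\,\tau/\Delta .$$

1. *For some $N$, the map $E\times1:\mathcal M\times T^N\to\mathcal Z\times T^N$ is homotopic to a homeomorphism.*
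2. *If $d\ge5$ and $\mathrm{Wh}(\pi_1\mathcal M\times\mathbb Z^j)=0$ for all $j\ge0$, then $E$ is homotopic to a homeomorphism.*

The condition on the fundamental group holds for the trivial group, for free abelian groups, and for $\mathbb Z/2$ and $\mathbb Z/3$ [23].

For the converse, let $n$ be even and put $d=2n-1$. Let $G\subset\mathbb C$ be the group generated by $\omega=e^{2\pi i/3}$. The example of the introduction is the lens space
$$\mathcal M_d=\{z^{\otimes3}:z\in\mathbb C^n,\ \|z\|=1\}\cong S^d/G .$$

**Theorem 3 (Flexibility).** *The reach $\tau$ of $\mathcal M_d$ is independent of $d$, and $\Delta=O(d)$. For all sufficiently large $d\equiv3\pmod4$, there are infinitely many $(C\tau/d)$-faithful auto-encoders of $\mathcal M_d$ whose latent spaces are pairwise non-homeomorphic closed smooth $d$-manifolds.*

*Each satisfies $D(\mathcal Z)=\mathcal M_d$. Each can be chosen so that $DE$ is the identity on any prescribed finite set and outside a set of arbitrarily small volume.*

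Theorem 2(2) applies to $\mathcal M_d$. Hence the threshold for determining its homeomorphism type lies between $c\tau/d$ and $C\tau/d$, and the order $\tau/\Delta$ in Theorem 2 cannot be improved. The encoders in Theorem 3 are also $O(1/d)$-maps for the round metric on $S^d/G$, which has curvature $1$ and injectivity radius $\pi/3$.

The error bound can be verified on finite data. Suppose the training set is $\delta$-dense, its largest error is $\epsilon_0$, and $DE$ is $\Lambda$-Lipschitz. Then the auto-encoder is $(\epsilon_0+(1+\Lambda)\delta)$-faithful.

**Sketch of proof.** For Theorem 2, we map $\mathcal M$ to a Euclidean space of dimension $O(\Delta)$ and sweep it along a thickened torus. The reconstruction error can be absorbed by a motion inside the thickening. This splits the surgery obstruction of $g\times1$ into two dual halves, so the obstruction vanishes.

For Theorem 3, we perform surgery on small linked spheres in $\mathcal M_d$. The linking matrix must be local for the decoder to exist, and its inverse must be local for the encoder to exist. Yet the matrix must carry a global invariant.

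More precisely, consider matrices whose rows and columns have positions in a metric space. A matrix has *size* at most $r$ if its entries vanish between positions more than $r$ apart. For a $G$-invariant symmetric matrix $\Phi$, let $\sigma(\Phi)$ be the trace of $\omega$ on its positive part minus the trace on its negative part. The central step is the following.

**Theorem 4 (Local forms with global signature).** *For every even $n$ there are a finite $G$-set, positioned equivariantly in $S^{2n-1}$, and an invariant symmetric integer matrix $\Phi$ indexed by it, with these properties. The diagonal of $\Phi$ is even, $\Phi^{-1}$ is integral, both $\Phi$ and $\Phi^{-1}$ have size $O(1/n)$, and $\sigma(\Phi)\ne0$.*

We first construct a rational matrix of bounded size on the Hamming cube $G^n$. Placing the cube in the sphere would give size $O(n^{-1/2})$. We gain another factor $n^{-1/2}$ by replacing its vertices with convex bodies of constant width. ∎

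## 4 Conclusions

Uniform reconstruction does certify the topology of a latent manifold, at two different scales. The homotopy type is fixed below $\tau$. Under the hypotheses of Theorem 2, the homeomorphism type is fixed at order $\tau/\Delta$, and this order is optimal.

We have not optimized the constants, and the examples require large dimension. We leave open whether the torus can be cancelled for every fundamental group, and whether $\Delta$ can be replaced by $d$ for manifolds of arbitrarily large volume.

## A Proofs

### A.1 Proof of Theorem 1

The segment from $x$ to $DE(x)$ stays within $\epsilon<\tau$ of $\mathcal M$. Applying $\Pi$ gives a homotopy from the identity to $gE$ that moves points by at most $2\epsilon$.

Let $w$ be the orientation character of $\mathcal M$. The composite
$$H_d(\mathcal M;\mathbb Z^w)\to H_d(\mathcal Z;\mathbb Z^{g^*w})\to H_d(\mathcal M;\mathbb Z^w)$$
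is an isomorphism. The middle group is $\mathbb Z$ if $g^*w$ is the orientation character of $\mathcal Z$, and is zero otherwise. Hence $E$ respects orientation characters and has degree $\pm1$.

Such a map is onto on $\pi_1$ and, by Poincaré duality, on homology with any local coefficients. The left inverse $g$ makes $E$ injective on $\pi_1$, and then on the homology of universal covers. Whitehead's theorem completes the proof. ∎

### A.2 Proof of Theorem 2

Put $\rho=\tau/40$. Note that $\mathcal N\ge2$, since otherwise $\Pi$ would contract $\mathcal M$.

**Lemma 5.** *For some $\ell=O(\Delta)$ there is a $1$-Lipschitz map $F:\mathcal M\to\mathbb R^\ell$ which, as a map into the open $2\rho$-neighbourhood of its image, has a left homotopy inverse.*

*Proof.* We first arrange that
$$\|x-x'\|\ge\tau/2\quad\Longrightarrow\quad\|Fx-Fx'\|\ge4\rho. \tag{1}$$
If $\Delta=m$, take the inclusion. Otherwise, the Johnson–Lindenstrauss lemma maps the $\mathcal N$ centres to dimension $O(\log\mathcal N)$, multiplying distances by factors in $[1/2,1]$. Kirszbraun's theorem gives a $1$-Lipschitz extension $F$. Then
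$$\|Fx-Fx'\|\ge\tfrac12\big(\|x-x'\|-\tau/10\big)-\tau/10,$$
which implies (1).

Take a partition of unity $\{\chi_x\}$ subordinate to the open $2\rho$-balls about the points $Fx$. By (1), the points $x$ with $\chi_x(y)>0$ are within $\tau/2$ of each other. So $y\mapsto\Pi(\sum\chi_x(y)x)$ is defined. For $y=Fx_0$ these points are within $\tau/2$ of $x_0$, and projecting a segment gives the homotopy. ∎

The next lemma is a cubical version of the construction in [14, §3].

**Lemma 6.** *If $N$ is a power of two, then $[-1,1]^N$ contains a PL band $\mathcal B\cong T^{N-1}\times[-w,w]$ whose middle torus $T$ is at $\ell^\infty$-distance at least $1/(4N)$ from $\mathbb R^N\setminus\mathcal B$.*

*Proof.* We construct bands whose coordinate $u:\mathcal B\to[-w,w]$ is $1$-Lipschitz along paths in the $\ell^\infty$ metric. For $N=1$ take $[-1,1]$. At the $j$-th doubling, put $\theta=2^{-j}$ and take
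$$\{(v,v')\in\mathcal B\times\mathcal B:\ \max(|u(v)|,|u(v')|)\ge\theta w\}.$$
This is a product of two tori and a square annulus, so it is a band. Its coordinate is the displayed maximum minus $(1+\theta)w/2$, and its half-width is $(1-\theta)w/2$.

The final half-width is at least $N^{-1}\prod_{j\ge1}(1-2^{-j})>1/(4N)$. A path leaving the band from $T$ must first reach $|u|=w$, so it has at least this length. ∎

**Facts from surgery theory.** Let $P$ be a compact connected polyhedron and let $R=\mathbb Z[\mathbb Z^k]$. A *space over $P$* is a compact polyhedron $Y$ with a PL map to $P$ and a $\mathbb Z^k$-cover. Triangulate $P$ so that the finitely many such maps we use are simplicial.

Let $C(Y)$ be the diagram assigning to each simplex the chain complex of the cover over the preimage of its open star. It lies in the derived category $\mathcal D$ of diagrams whose values are equivalent to finite free $R$-complexes. This is the homotopy category of finite $(R,P)$-module complexes ([24, §§4–5], [25]). Idempotents split in $\mathcal D$ because $\widetilde K_0(R)=0$. A continuous map over $P$, with an equivariant lift, induces a morphism in $\mathcal D$, and homotopies of such maps do not change it.

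We use four standard facts.

- **(S1)** The category $\mathcal D$ has a duality for which oriented PL manifolds over $P$ satisfy Poincaré–Lefschetz duality. A degree-one map over $P$ therefore induces a split epimorphism, with a kernel $K$. For a normal map of closed $s$-manifolds, such as a homotopy equivalence, $K$ has a quadratic structure $\psi$ whose symmetrization is an isomorphism $\varphi:K^{s-*}\to K$. A normal bordism gives a quadratic Poincaré cobordism ([19], [24, §9]).
- **(S2)** Call an object *globally contractible* if it assembles to a contractible $R[\pi_1P]$-complex. Let $\mathbb S(R,P)$ be the cobordism group of $s$-dimensional quadratic Poincaré complexes in this subcategory. It is a relative group of the assembly map $H_*(P;\mathbb L(R))\to L_*(R[\pi_1P])$, and is a homotopy functor of $P$ [24, §14].
- **(S3)** Let $X'\to X$ be a homotopy equivalence of closed oriented PL $s$-manifolds, with $s\ge5$. If its kernel is zero in $\mathbb S(\mathbb Z,X)$, then it is topologically $h$-cobordant to the identity [24, §§18, 25].
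- **(S4)** Assembly over the torus gives an isomorphism $\mathbb S(\mathbb Z,P\times T^k)\to\mathbb S(R,P)$. This follows from (S2) and the five lemma, since $T^k_+\wedge\mathbb L(\mathbb Z)\to\mathbb L(R)$ is an equivalence by Shaneson splitting [26].

**Step 1: placing the manifolds over a polyhedron.** We may assume $0<\epsilon<\tau$. Orient $\mathcal Z$ so that $E$ and $g$ have degree one. Choose a compact connected polyhedron $P\subset\mathbb R^\ell$ between the $3\rho/2$-neighbourhood and the open $2\rho$-neighbourhood of $F(\mathcal M)$.

Replace $E,g,F$ by close PL approximations. By A.1 there is then a homotopy $h_t$ from the identity to $gE$, and we have
$$\|h_tx-x\|\le3\epsilon,\qquad\|Fx-Fx'\|\le\|x-x'\|+\epsilon. \tag{2}$$

Let $N$ be the least power of two with $N\ge\max(8,2\ell)$, and put $k=N-1$. Kashin's theorem [15], in its dual form, gives an absolute constant $c_1>0$ and a linear map $A:\mathbb R^N\to\mathbb R^\ell$ with
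$$B^\ell_{c_1\rho}\subset A\big([-1,1]^N\big)\subset B^\ell_\rho .$$
It has a continuous right inverse $\lambda$ with $\|\lambda(y)\|_\infty\le2\|y\|/(c_1\rho)$. To obtain one, patch local right inverses on the unit sphere by a partition of unity and extend homogeneously.

Since $N=O(\Delta)$, we can choose $c$ so that $20\epsilon/(c_1\rho)<1/(4N)$. Lemma 6 then gives
$$[v,\ v+\lambda(y)]\subset\mathcal B\qquad\text{for }v\in T,\ \|y\|\le10\epsilon. \tag{3}$$

Map $\mathcal M\times\mathcal B$ and $\mathcal Z\times\mathcal B$ to $P$ by
$$(x,v)\mapsto Fx+Av,\qquad(z,v)\mapsto Fgz+Av,$$
and give them the covers induced from the universal cover of $\mathcal B$. Then $g\times1$ is a map over $P$. Let $K_{\mathcal B}$ be its kernel, and let $K$ be the kernel of its restriction $\mathcal Z\times T\to\mathcal M\times T$. By Theorem 1, $K$ is globally contractible. Its dimension is $s=d+k\ge5$.

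**Step 2: the inclusion $K\to K_{\mathcal B}$ is zero.** Define
$$e:\mathcal M\times T\to\mathcal Z\times\mathcal B,\qquad e(x,v)=\big(Ex,\ v+\lambda(Fx-FgEx)\big).$$
This is a map over $P$, because $A\lambda=1$.

Let $Y$ be $\mathcal M\times T$, mapped to $P$ by $FgEx+Av$. Then $E\times1:Y\to\mathcal Z\times T$ is a degree-one map over $P$. Consider the homotopy
$$Y\to\mathcal Z\times\mathcal B,\qquad(x,v)\mapsto\big(Eh_tx,\ v+\lambda(FgEx-FgEh_tx)\big),$$
which is also over $P$. By (2), all arguments of $\lambda$ above have norm at most $10\epsilon$. By (3), the maps are well defined, and the segments specify their lifts.

Write $i$ for the inclusion $\mathcal Z\times T\to\mathcal Z\times\mathcal B$. The homotopy joins $i\circ(E\times1)$ to $e\circ(g\times1)\circ(E\times1)$. Since $(E\times1)_*$ is a split epimorphism by (S1),
$$i_*=e_*(g\times1)_* .$$
Thus $i_*$ vanishes on $K$. As $K_{\mathcal B}$ is a summand of $C(\mathcal Z\times\mathcal B)$, the claim follows.

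**Step 3: $K$ is zero in $\mathbb S(R,P)$.** The torus $T$ cuts $\mathcal B$ into two halves, with kernels $K_\pm$. Let $D_\pm$ be $K_\pm$ modulo the kernel over its outer end, and let $\iota_\pm:K\to D_\pm$ be the natural maps.

Each half is a Poincaré cobordism. Hence $\psi$ pushes forward to zero under $\iota_\pm$, and duality identifies $\Sigma^{-1}(K_\pm/K)\to K$ with $\varphi\iota_\pm^*$, up to sign. There is an exact triangle
$$\Sigma^{-1}(K_+/K)\oplus\Sigma^{-1}(K_-/K)\to K\to K_{\mathcal B}.$$
By Step 2, its first map is a split epimorphism. So $1=\varphi\iota_+^*a_++\varphi\iota_-^*a_-$ for some morphisms $a_\pm$.

Apply the adjoint $u\mapsto u^\dagger=\varphi u^*\varphi^{-1}$. We obtain an endomorphism $\alpha$ of $K$ such that $\alpha$ factors through $\iota_+$ and $1-\alpha$ factors through $\iota_-$. Both push $\psi$ forward to zero. Symmetrizing gives
$$\alpha\alpha^\dagger=0,\qquad(1-\alpha)(1-\alpha^\dagger)=0.$$
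It follows that $\alpha^\dagger=1-\alpha$ and $\alpha^2=\alpha$.

Split $K=L\oplus L'$, where $L=\operatorname{im}\alpha$ and $L'=\operatorname{im}\alpha^\dagger$. The projection $j:K\to L$ satisfies $j=j\alpha$, so it pushes $\psi$ to zero and defines a quadratic pair. Moreover, $\varphi j^*$ maps $L^{s-*}$ isomorphically onto $L'$, which is the fibre of $j$. Hence the pair is Poincaré. Finally, $L$ is globally contractible because it is a summand of $K$. This proves the claim.

**Step 4: conclusion.** The map
$$\mathcal M\times T\to P\times T,\qquad(x,v)\mapsto(Fx+Av,v),$$
is homotopic to $F\times1$, so it has a left homotopy inverse by Lemma 5. By (S2) and (S4), it induces an injection $\mathbb S(\mathbb Z,\mathcal M\times T)\to\mathbb S(R,P)$. This injection takes the kernel of $g\times1_T$ to $K$.

By Step 3 and (S3), $g\times1_T$ is $h$-cobordant to the identity. One more circle factor kills the Whitehead torsion, and the topological $s$-cobordism theorem gives (1).

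For (2), we remove the circles one at a time. Suppose $f\times1:X'\times S^1\to X\times S^1$ is homotopic to a homeomorphism. In the infinite cyclic cover, the region between a copy of $X'$ and a distant copy of $X$ is an $h$-cobordism inducing $f$. It is a product if $\dim X\ge5$ and $\mathrm{Wh}(\pi_1X)=0$. ∎

### A.3 Proof of Theorem 4

A *based space* is a finite-dimensional rational vector space whose basis elements have positions in a metric space. Its dual has the dual basis, with the same positions. Sizes add under composition and are unchanged by transposition.

When $G$ acts freely and isometrically on the metric space, a based space is *equivariant* if $G$ permutes its basis compatibly with positions. An *$r$-form* is an invertible invariant symmetric matrix $\Phi$ on such a space, with $\Phi$ and $\Phi^{-1}$ of size at most $r$.

We first pass from complexes to forms, with a loss that does not depend on the length of the complex (compare [19]).

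**Lemma 7.** *Let $C$ be a finite equivariant cochain complex of based spaces, and give $C^*$ the transposed differential. Let $\varphi:C\to C^*$ be an equivariant chain map equal to its transpose, with a homotopy inverse $\psi$. Suppose the differential, $\varphi$, $\psi$ and both homotopies have size at most $r$. Then there is an $8r$-form $\Phi$ with $\sigma(\Phi)=2\sigma(\varphi|_{H^0(C)})$.*

*Proof.* Write $1-\psi\varphi=\partial h+h\partial$ and $1-\varphi\psi=\partial^*h'+h'\partial^*$. The cone of $\varphi$ has differential $\delta(v,w)=(\partial v,\varphi v-\partial^*w)$. For $\Gamma_0(v,w)=(hv+\psi w,-h'w)$ we find
$$\delta\Gamma_0+\Gamma_0\delta=1+\nu,\qquad\nu(v,w)=\big(0,(\varphi h-h'\varphi)v\big).$$
Here $\nu^2=0$, and $\nu$ commutes with $\delta$. So $\Gamma=(1-\nu)\Gamma_0$ is a contraction of size at most $3r$, and $\delta\Gamma\delta=\delta$.

Let $\partial_0:C^0\to C^1$ be the differential. Up to signs and the order of summands, one component of $\delta$ is
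$$S=\begin{pmatrix}\varphi_0&\partial_0^{\mathsf T}\\\partial_0&0\end{pmatrix}.$$
Hence $S\Gamma_1S=S$ for some $\Gamma_1$ of size at most $3r$. By averaging, we may take $\Gamma_1$ symmetric and invariant. Then $S'=\Gamma_1S\Gamma_1$ satisfies $SS'S=S$ and $S'SS'=S'$. The matrices
$$\Phi=\begin{pmatrix}S&1-SS'\\1-S'S&S'\end{pmatrix},\qquad\begin{pmatrix}S'&1-S'S\\1-SS'&S\end{pmatrix}$$
are mutually inverse and have size at most $8r$.

The form $\Phi$ is the orthogonal sum of the nondegenerate part of $S$, the inverse of that part, and the hyperbolic form on $\ker S$. Thus $\sigma(\Phi)=2\sigma(S)$. Up to hyperbolic and zero summands, $S$ is the restriction of $\varphi_0$ to $\ker\partial_0$. Coboundaries lie in the radical of that restriction, which gives the formula. ∎

**A form on the Hamming cube.** We work on $\mathbb P^n$ over $\mathbb Q$, with coordinates $t,x_1,\dots,x_n$. Put
$$f=t^4-4\sum_{i=1}^n(x_i^2-t^2)^2 .$$
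The *vertices* are the points with $t=1$ and $x\in\{\pm1\}^n$. At each vertex $f=1$.

**Lemma 8.** *For even $n$ there are a nonzero vector bundle $\mathcal E$ on $\mathbb P^n$, a symmetric map $\varphi:\mathcal E\to\mathcal E^*$, and a map $\psi:\mathcal E^*\to\mathcal E(4)$, with $\psi\varphi=f$ and $\varphi\psi=f$. At each vertex, $\varphi$ is definite with sign $\prod x_i$.*

*Proof.* Let $q:X\to\mathbb P^n$ be the finite flat double cover $y^2=f$, so that $q_*\mathcal O_X=\mathcal O\oplus\mathcal O(-2)y$. On the Cartier divisor $X_i=\{x_i=0\}\subset X$, consider the following sections $s_a$ of $\mathcal O(2)$:
$$y,\qquad t^2,\ t^2,\ t^2,\qquad2(x_j^2-t^2)\quad(j\ne i).$$
They have no common zero on $X_i$, and $\sum s_a^2=0$ there.

Choose anticommuting symmetric integer matrices $\gamma_a$ with $\gamma_a^2=1$, for instance tensor products of real Pauli matrices. Let $2p$ be their order. On $X_i$, the symmetric matrix $J=\sum s_a\gamma_a$ satisfies
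$$J^2=0,\qquad J\gamma_a+\gamma_aJ=2s_a .$$
So the complex defined by $J$ is locally contractible. Hence $\operatorname{im}J=\ker J$ is a subbundle of $\mathcal O_{X_i}^{2p}$ equal to its own orthogonal complement.

Let $V_i\subset\mathcal O_X^{2p}$ consist of the sections whose restrictions to $X_i$ lie in this subbundle. Locally near $X_i$ it has a basis
$$e_1,\dots,e_p,\ x_ie_{p+1},\dots,x_ie_{2p},$$
where $e_1,\dots,e_{2p}$ is a basis of $\mathcal O_X^{2p}$ adapted to the subbundle. The Gram matrix of the dot product on this basis is divisible by $x_i$, and its determinant is $x_i^{2p}$ times a unit. Therefore $(u\cdot v)/x_i$ is a nondegenerate form on $V_i$ with values in $\mathcal O_X(-1)$.

It follows that
$$V=\mathcal O_X(n/2)\otimes V_1\otimes\dots\otimes V_n$$
has a nondegenerate symmetric form $b$ with values in $\mathcal O_X$. At both points above a vertex, $b$ is definite with sign $\prod x_i$.

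Put $\mathcal E=q_*V$ and write $b=b_0+b_1y$. The coefficient of $y$ gives a perfect pairing on $q_*\mathcal O_X$, so $b_1:\mathcal E\to\mathcal E^*(-2)$ is an isomorphism. Also $b_0=b_1\circ y$. Take $\varphi=b_0$ and $\psi=y\circ b_1^{-1}$. Both composites equal $y^2=f$. At a vertex, $b_0$ is half the orthogonal sum of the two forms above it. ∎

**Lemma 9.** *Give $G^n$ the Hamming metric and the diagonal action. For every even $n$ there is a $32$-form over $G^n$ with $\sigma\ne0$.*

*Proof.* Call a bounded complex on $\mathbb P^n$ *linear* if its term in degree $j$ is a finite sum of copies of $\mathcal O(j)$. Duals and tensor products of linear complexes are linear, and chain maps between them have constant entries. The BGG theorem [17] says the following.

- Every object of the bounded derived category of coherent sheaves is isomorphic to a linear complex.
- Every derived morphism between linear complexes is represented by a chain map.
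- A chain map representing zero factors through a linear complex that is a sum of shifted and twisted Koszul complexes of $(t,x_1,\dots,x_n)$.

On the chart $t=1$, a Koszul complex has a contraction with constant entries. So a chain map representing zero has a constant null-homotopy on this chart.

Represent $\mathcal E$ by a linear complex $\mathsf P$. Represent $\varphi$ by a chain map $\mathsf P\to\mathsf P^*$, and average it with its transpose.

The truncated Koszul complex is a linear resolution of $\mathcal O(1)$. Its fourth tensor power is a linear resolution $e:\mathsf L\to\mathcal O(4)$. Lift $f$ to a chain map $\tilde f:\mathcal O\to\mathsf L$, and represent $\psi$ by a chain map $\Psi:\mathsf P^*\to\mathsf P\otimes\mathsf L$. Both
$$\Psi\varphi-1\otimes\tilde f\qquad\text{and}\qquad(\varphi\otimes1)\Psi-1\otimes\tilde f$$
represent zero. Compose with $1\otimes e$ and set $t=1$. We obtain a chain map $\psi:\mathsf P^*\to\mathsf P$ and homotopies $\psi\varphi\simeq f$ and $\varphi\psi\simeq f$, all with polynomial entries of degree at most four.

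On the regular representation $\mathbb Q[G]$, the operator $(2\omega+2\omega^{-1}-1)/3$ is a symmetric involution. The trace of $\omega$ on its $\pm1$ eigenspace is $\pm1$. Substitute this operator, acting in the $i$-th factor of $\mathbb Q[G^n]$, for $x_i$. Then $f$ becomes $1$, and the hypotheses of Lemma 7 hold with $r=4$.

Let $U_x\subset\mathbb Q[G^n]$ be the joint eigenspace for the vertex $x$. The degree-zero cohomology is $\bigoplus_x\mathcal E_x\otimes U_x$. The form on the $x$-summand is definite with sign $\prod x_i$, and the trace of $\omega$ on $U_x$ is also $\prod x_i$. Thus its invariant $\sigma$ is $2^n\operatorname{rank}\mathcal E\ne0$. Lemma 7 completes the proof. ∎

**From the cube to the sphere.** For $w\in G^n$, put $z_w=w/\sqrt n\in S^{2n-1}$. Let $B\subset\mathbb C^n$ be the closed ball of radius $1/8$ about the origin.

**Lemma 10.** *There are convex bodies $A_w\subset z_w+2B$ with $A_{\omega w}=\omega A_w$ and $A_w+(-A_w)=2B$. If $w$ and $w'$ differ in one coordinate, then $A_w$ and $A_{w'}$ are at Hausdorff distance $O(1/n)$.*

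*Proof.* Let $\kappa(\zeta)=\zeta/(1+|\zeta|^2)$ on $\mathbb C$. Let $C_0$ bound the norm of its second derivative, and put $b=24C_0$. With real inner products, define on the unit sphere
$$h_w(p)=\frac18+\frac bn\sum_i\Big\langle w_i,\ \kappa\big(\sqrt n\,p_i/b\big)\Big\rangle .$$
Write the right side as $\frac18+\langle z_w,p\rangle+R_w(p)$. The function $R_w$ and its gradient vanish at $0$. Its Hessian is block diagonal, with norm at most $C_0/b=1/24$. Hence $|R_w|$ and $\|\nabla R_w\|$ are at most $1/24$ on the unit sphere.

Extend $h_w$ homogeneously with degree one. At a unit vector $p$, its Hessian annihilates $p$. On $p^\perp$ it equals
$$\nabla^2R_w+\big(\tfrac18+R_w-\langle\nabla R_w,p\rangle\big)I\ \ge\ 0 .$$
So $h_w$ is the support function of a convex body $A_w\subset z_w+2B$.

The identity $\kappa(\omega\zeta)=\omega\kappa(\zeta)$ gives equivariance. Since $\kappa$ is odd, $h_w(p)+h_w(-p)=1/4$ on the sphere, which says that $A_w+(-A_w)=2B$. Finally $|\kappa|\le1/2$, so changing one coordinate of $w$ changes $h_w$ on the sphere by at most $b/n$. ∎

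We now attach to each $A_w$ a self-dual complex with the homology of a point. For the following definitions $n$ is fixed.

A *fine complex* is a sequence of finite complexes of based spaces over $\mathbb C^n$ whose differentials have sizes tending to zero. Maps and homotopies are sequences, and their size is the upper limit of the sizes. We write $\simeq$ for a homotopy equivalence in which all maps and homotopies have size zero.

Tensor products add positions, and the unit is $\mathbb Q$ at the origin. Let $C^\vee$ be $C^*$ with positions negated. It is the dual of $C$ for this tensor product, since evaluation and coevaluation have size zero. In particular, $C\otimes C'\simeq\mathbb Q$ implies $C\simeq(C')^\vee$.

For a compact convex set $A$, let $[A]$ consist of the chain complexes of triangulations with mesh tending to zero, each simplex being positioned at one of its points. By cellular approximation, continuous maps and homotopies that move positions by at most $r$ induce chain maps and homotopies of size at most $r$.

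**Lemma 11.** *Let $A,A'$ be compact convex sets.*

1. *$[A]\otimes[A']\simeq[A+A']$.*
2. *$[B]\otimes[B]^\vee\simeq\mathbb Q$.*
3. *A chain map $[A]\to[A']$ of size at most $r$ that vanishes on homology has a null-homotopy of size at most $r$.*

*Proof.* (1) By convexity and a partition of unity, the sum map $A\times A'\to A+A'$ has a continuous section up to arbitrarily small error. Straight-line homotopies give the equivalence.

(2) First consider a segment $I$. By duality on $I$, the complex $[I]\otimes[I]^\vee$ is a shift of the chain complex of the pair $(I\times I,\ I\times\partial I)$, with $(a,a')$ positioned at $a-a'$. Push the two halves of the square onto the union of $I\times\partial I$ and the diagonal, along lines nearly parallel to the diagonal. This moves positions arbitrarily little. The remaining relative complex lies over $0$, so $[I]\otimes[I]^\vee\simeq\mathbb Q$.

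By (1), the same holds for finite sums of segments. The ball is a Hausdorff limit of such sums, because its support function is a multiple of an average of the functions $|\langle u,\cdot\rangle|$. Nearest-point projections between convex bodies at Hausdorff distance $\delta$ are inverse equivalences of size $O(\delta)$. A diagonal choice of approximations and triangulations proves (2).

(3) Construct the homotopy by induction over simplices. At each simplex, the cycle to be filled lies in the intersection of $A'$ with a ball of radius $r+o(1)$ about that simplex. For a vertex, this cycle has augmentation zero. The intersection is convex, so the cycle bounds within a further $o(1)$. There are at most $2n+1$ stages. ∎

**Completion of the proof.** Put $C_w=[A_w]\otimes[B]^\vee$. We make the choices for one $w$ in each $G$-orbit and transport them to the others. The homology of $C_w$ is $\mathbb Q$ in degree zero, and its positions lie within $3/8$ of $z_w$. These complexes have three properties.

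First, negating the positions of $C_w$ gives $[-A_w]\otimes[B]^\vee$. By Lemmas 10 and 11,
$$C_w\otimes[-A_w]\otimes[B]^\vee\simeq[2B]\otimes[B]^\vee\otimes[B]^\vee\simeq\mathbb Q .$$
Hence there is an equivalence $\theta_w:C_w\simeq C_w^*$. We scale it to induce $1$ on homology.

Second, nearest-point projection gives maps $c_{w'w}:C_w\to C_{w'}$ inducing $1$ on homology. When $w$ and $w'$ are at Hamming distance at most $32$, these have size $O(1/n)$.

Third, Lemma 11(3) holds for maps $C_w\to C_{w'}$. Indeed, tensor with $[B]$, apply parts (2) and (3), and tensor back with $[B]^\vee$.

Let $\Phi_0$ be the form of Lemma 9, with basis elements $a$ at positions $w(a)$. Put $C=\bigoplus_aC_{w(a)}$. Define $\varphi:C\to C^*$ and $\psi:C^*\to C$ by the blocks
$$\varphi_{ba}=(\Phi_0)_{ba}\,\theta_{w(b)}c_{w(b)w(a)},\qquad\psi_{ba}=(\Phi_0^{-1})_{ba}\,c_{w(b)w(a)}\theta_{w(a)}^{-1},$$
where $\theta_w^{-1}$ is a homotopy inverse. Average $\varphi$ over $G$ and with its transpose.

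Both maps have size $O(1/n)$, and they induce $\Phi_0$ and $\Phi_0^{-1}$ on homology. Every block of $\psi\varphi-1$ and $\varphi\psi-1$ therefore vanishes on homology. By the first and third properties, each block has a null-homotopy of size $O(1/n)$.

Apply Lemma 7 to a sufficiently late term of the sequence. All positions have norm at least $5/8$, so radial projection to the sphere at most doubles distances. We obtain a rational $O(1/n)$-form $\Phi_1$ over $S^{2n-1}$ with $\sigma(\Phi_1)\ne0$.

It remains to make this form integral. Choose positive integers $p,q$ such that $p\Phi_1$ and $q\Phi_1^{-1}$ have even integer entries. By the four-square theorem, quaternion multiplication gives an integer $4\times4$ matrix $J$ with $JJ^{\mathsf T}=J^{\mathsf T}J=(pq-1)I_4$. Set
$$\Phi=\begin{pmatrix}p\Phi_1\otimes I_4&1\otimes J\\1\otimes J^{\mathsf T}&q\Phi_1^{-1}\otimes I_4\end{pmatrix},\qquad\text{so that}\qquad\Phi^{-1}=\begin{pmatrix}q\Phi_1^{-1}\otimes I_4&-1\otimes J\\-1\otimes J^{\mathsf T}&p\Phi_1\otimes I_4\end{pmatrix}.$$
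Both matrices are integral and have size $O(1/n)$, and $\Phi$ has even diagonal. Over each eigenspace of $\Phi_1$, the form $\Phi$ is definite with the sign of the eigenvalue, because $pq>pq-1$. Hence $\sigma(\Phi)=8\sigma(\Phi_1)\ne0$. ∎

### A.4 Proof of Theorem 3

**Geometry of the data manifold.** Write $\mathcal M=\mathcal M_d$. The map $z\mapsto z^{\otimes3}$ embeds $S^d/G$ smoothly and is $3$-Lipschitz. The usual covering bound for spheres gives $\Delta=O(d)$.

By [21, Theorem 4.18],
$$\tau^{-1}=\sup_{x\ne y}\frac{2\operatorname{dist}(y-x,\,T_x\mathcal M)}{\|y-x\|^2}.$$
A unitary transformation moves any two unit vectors into $\mathbb C^2$. The tangent directions coming from $(\mathbb C^2)^\perp$ are orthogonal to $(\mathbb C^2)^{\otimes3}$. So the supremum has the same value as for $n=2$. It now suffices to achieve error $O(1/n)$ in the round metric.

**The latent manifold and the decoder.** Let $\Phi$ be given by Theorem 4, with positions $z_a$ and size bound $r=O(1/n)$. Take $n\ge4$ so large that all balls of radius $O(r)$ used below are convex and embed in $S^d/G$.

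We construct an invariant framed link of $(n-1)$-spheres $\ell_a\subset S^d$ with linking matrix $\Phi$. Linking numbers are symmetric because $n$ is even. Start with tiny unlinked round spheres near the points $z_a$. Order each pair $a\ne b$ equivariantly, which is possible because $G$ has odd order. Join the $a$-th sphere, by thin disjoint tubes along short arcs, to $|\Phi_{ab}|$ suitably oriented meridians of the $b$-th sphere. Do this equivariantly.

Each resulting $\ell_a$ lies within $O(r)$ of $z_a$. It is a connected sum of mutually unlinked round spheres, so it has a framing with self-linking zero. Twisting by the clutching map of $TS^n$ changes self-linking by $2$. We can therefore obtain the even number $\Phi_{aa}$.

Attach $n$-handles $D^n\times D^n$ to $\mathcal M\times[0,1]$ along the image of this link. This gives a smooth cobordism $W$ from $\mathcal M$ to a closed connected manifold $\mathcal Z$. If $Y$ is the exterior of the link in $\mathcal M$, then
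$$\mathcal M=Y\cup\bigsqcup\big(S^{n-1}\times D^n\big),\qquad\mathcal Z=Y\cup\bigsqcup\big(D^n\times S^{n-1}\big).$$
Extend the projection $\mathcal M\times[0,1]\to\mathcal M$ over each handle, with values in a ball of radius $O(r)$ containing its attaching tube. Let $D:\mathcal Z\to\mathcal M$ be the restriction. It is the identity on $Y$.

**The encoder.** Let $\mu_a$ be the meridian of $\ell_a$, and let $\ell_a'$ be its framed push-off, both on the boundary of its tube. Fix $a$. Let $U$ be an open ball of radius $C'r$ about $z_a$ with the link removed, where $C'$ is a sufficiently large absolute constant. The link has codimension $n$, so $U$ is $(n-2)$-connected and $\pi_{n-1}(U)=H_{n-1}(U)$.

Suppose $z_b$ is within $r$ of $z_a$. Then $\ell_b'$ bounds a singular disc within $O(r)$ of $z_a$, transverse to the link. Every component it meets lies entirely in our ball. Counting intersections gives
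$$[\ell_b']=\sum_e\Phi_{be}[\mu_e]\qquad\text{in }H_{n-1}(U).$$
Since $\Phi^{-1}$ is integral and has size at most $r$,
$$[\mu_a]=\sum_b(\Phi^{-1})_{ab}[\ell_b']\qquad\text{in }\pi_{n-1}(U).$$

Each $\ell_b'$ bounds a disc in the corresponding piece $D^n\times S^{n-1}$ of $\mathcal Z$. Push $U$ out of the thin tubes into $Y$. It follows that $\mu_a$ is null-homotopic in a subset $\mathcal Z_a\subset\mathcal Z$ whose image under $D$ lies within $O(r)$ of $z_a$. We may take $\mathcal Z_a$ to contain the $a$-th piece $D^n\times S^{n-1}$.

That piece deformation retracts onto $\mu_a$. Its inclusion into $\mathcal Z_a$ is therefore null-homotopic, and so extends over the handle $D^n\times D^n$. Define $E$ on the tube $S^{n-1}\times D^n$ by restricting this extension, and let $E$ be the identity on $Y$. The definitions agree on the common boundary.

The map $DE$ is the identity on $Y$ and moves every other point by $O(r)$. For large $n$ it is homotopic to the identity, so $E$ and $D$ have degree $\pm1$ and are onto. The tubes can have arbitrarily small volume and can avoid any given finite set.

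**Infinitely many homeomorphism types.** Apply the construction to the sum of $j$ copies of $\Phi$, which has the same size bound. We obtain $W_j$ and $\mathcal Z_j$ with the same error bound. By Theorem 1, $\pi_1\mathcal Z_j\cong G$. The intersection form of the $G$-cover $\widetilde W_j$ is the linking matrix, up to a fixed sign. Its invariant $\sigma$ is thus $\pm j\sigma(\Phi)$.

Suppose a homeomorphism $\mathcal Z_i\to\mathcal Z_j$ preserves the orientation and the identification of $\pi_1$ with $G$. Glue $\widetilde W_i$ to $-\widetilde W_j$ along both ends. The result is a closed oriented topological manifold with a free orientation-preserving $G$-action. By Novikov additivity, its intersection form has
$$\sigma=\pm(i-j)\,\sigma(\Phi).$$
For a free action on a closed topological manifold, the $G$-signature vanishes at every non-identity element [20, §14B]. Hence $i=j$.

Each $\mathcal Z_j$ has two orientations and two identifications of its fundamental group with $G$. So each homeomorphism type occurs at most four times in the sequence, and infinitely many types occur. ∎
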